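\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, cite}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\ed}{\overset{d}{=}}

\begin{document}

\title{On the logarithmic moment criterion for\\ distributional Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Distributional reinforcement learning evaluates a policy through the laws of its discounted returns, which satisfy a distributional Bellman equation. Gerstenberg, Neininger and Spiegel showed that this equation is solvable exactly when the rewards at essential states have a logarithmic moment. In that case the solution is unique, the return converges almost surely, and the Bellman iterates converge from every starting point.

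We give a short and elementary proof of the full theorem. Its difficult part, the necessity of the moment condition, follows by testing one step of the equation with a truncated logarithm and averaging over a stationary distribution. No symmetrization, maximal inequality, return times or second Borel--Cantelli lemma are needed, and the argument gives an explicit bound on the moment. We also record a direct proof of the accompanying result on regularly varying tails.
\end{abstract}

\noindent\textbf{Keywords:} distributional Bellman equation; Markov decision process; perpetuity; logarithmic moment; drift inequality; regular variation\\
\textbf{AMS subject classifications:} Primary: 60H25, 60E05, Secondary: 60J10, 90C40

\section{Introduction}\label{sec:introduction}

An agent in reinforcement learning (RL) collects a stream of random rewards and is judged by their discounted sum, the \emph{return}. Distributional RL, see \cite{bdm,bdr}, studies the whole law of this sum and thus makes sense even for rewards without a mean. It is then natural to ask how heavy the tails of the rewards may be before the return ceases to exist. Gerstenberg, Neininger and Spiegel \cite{gns} answered this question completely. The purpose of the present note is to simplify the proof.

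We denote by $\sP(\mathcal X)$ the probability measures on a space $\mathcal X$ and by $\cL(X)$ the law of a random variable $X$. Fix a finite state set $\cS$ and a finite action set $\cA$, both non-empty. A \emph{Markov decision process} (MDP) consists of laws $\rho_{(s,a)}\in\sP(\cS\times\bR)$, and a \emph{policy} of laws $\pi_s\in\sP(\cA)$, where $s\in\cS$ and $a\in\cA$. Together they generate a process $(S^{(t)},A^{(t)},R^{(t)})_{t\in\bN_0}$: given the history up to $S^{(t)}$, the action $A^{(t)}$ is drawn from $\pi_{S^{(t)}}$, and then $(S^{(t+1)},R^{(t)})$ is drawn from $\rho_{(S^{(t)},A^{(t)})}$. For a discount factor $\gamma\in(0,1)$ the return is the series
\[
G=\sum_{t=0}^{\infty}\gamma^tR^{(t)}.
\]
Splitting off its first term leads to the \emph{distributional Bellman operator} $\cT^\pi$ on $\sP(\bR)^{\cS}$, with components
\[
\cT^\pi_s(\nu)=\cL\big(R^{(0)}+\gamma W_{S^{(1)}}\,\big|\,S^{(0)}=s\big),\qquad s\in\cS,
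\]
where the family $W_{s'}\sim\nu_{s'}$, $s'\in\cS$, is independent of the process.

Write $\log^+x=\log\max\{x,1\}$. A state of a finite Markov chain is called \emph{essential} if it can be reached from every state to which it leads. The main theorem of \cite{gns} reads as follows.

\begin{theorem}[{\cite[Theorem~1]{gns}}]\label{thm:mdp}
Each of the following statements implies the other three.
\begin{itemize}
\item[(i)] The equation $\eta=\cT^\pi(\eta)$ has a solution in $\sP(\bR)^{\cS}$.
\item[(ii)] From every initial state, the series $G$ converges almost surely in $\bR$.
\item[(iii)] For each essential state $(s,a)$ of the chain $(S^{(t)},A^{(t)})_t$ one has $\int\log^+|r|\,d\rho_{(s,a)}(s',r)<\infty$.
\item[(iv)] The iterates $(\cT^\pi)^{\circ n}(\nu)$ converge weakly for every $\nu\in\sP(\bR)^{\cS}$.
\end{itemize}
In this case $\eta^\pi=(\cL(G\,|\,S^{(0)}=s))_{s\in\cS}$ is the only solution in (i) and is the limit in (iv) for every $\nu$.
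\end{theorem}

Most of the work in \cite{gns} goes into showing that (iii) is necessary. The obstacle is cancellation: a huge reward might be offset by later rewards and leave no trace in the law of the return. In \cite{gns} this is excluded by an analysis of the whole series, see Remark~\ref{rem:earlier}.

We look at a single step $y\mapsto r+\gamma y$ on the logarithmic scale. Up to an additive constant, a reward $r$ raises $\log(1+|y|)$ by $\log(1+|r|)$ when $y$ lies in a given bounded set, and it never lowers it by more than that amount. If the bounded set has probability $3/4$, the gain outweighs the possible loss. At a fixed point, however, the average change is zero. Hence the average of $\log(1+|r|)$ is bounded. Proposition~\ref{prop:bound} makes this precise.

After fixing notation, we state the general form of the theorem in Section~\ref{sec:results} and discuss earlier work there. Section~\ref{sec:proofs} contains the proofs. No result of \cite{gns}, or of the theory of perpetuities, is assumed.

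\subsection{Reduced Notation}\label{sec:notation}

As in \cite{gns}, it is convenient to suppress the actions. Let $[d]=\{1,\dots,d\}$, and for each $i\in[d]$ let $(R_i,J_i)$ be a random element of $\bR\times[d]$, thought of as the reward and the successor of $i$. The two may be dependent. Define $\cT:\sP(\bR)^d\to\sP(\bR)^d$ by
\begin{equation}\label{eq:operator}
\cT_i(\nu)=\cL(R_i+\gamma W_{J_i}),\qquad i\in[d],
\end{equation}
with $W_j\sim\nu_j$ and $W_1,\dots,W_d,(R_i,J_i)$ independent. Thus $(\cL(G_1),\dots,\cL(G_d))$ is a fixed point of $\cT$ precisely when, with the same independence convention,
\begin{equation}\label{eq:bellman}
G_i\ed R_i+\gamma G_{J_i},\qquad i\in[d].
\end{equation}
Taking $[d]\simeq\cS$ gives $\cT^\pi$, see Section~\ref{sec:mdp}. Taking $[d]\simeq\cS\times\cA$ gives the operator for state-action returns.

\section{Results}\label{sec:results}

Put $p_{ij}=\bP[J_i=j]$ and $P=(p_{ij})$. We work with the following independent random objects:
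\begin{itemize}
\item a Markov chain $(I_t)_{t\in\bN_0}$ with transition matrix $P$ and $I_0$ uniform on $[d]$;
\item independent variables $R_{ijt}\sim\cL(R_i\,|\,J_i=j)$ for $i,j\in[d]$ and $t\in\bN_0$, where $R_{ijt}=0$ if $p_{ij}=0$.
\end{itemize}
We write $i\to j$ if $(P^t)_{ij}>0$ for some $t\geq0$. Essential states are those of the chain $(I_t)_t$. The return becomes
\begin{equation}\label{eq:series}
G=\sum_{t=0}^{\infty}\gamma^tR_{I_t,I_{t+1},t}.
\end{equation}

\begin{theorem}[{\cite[Theorem~2]{gns}}]\label{thm:main}
Each of the following statements implies the other three.
\begin{itemize}
\item[(i)] There is $\eta\in\sP(\bR)^d$ with $\cT(\eta)=\eta$.
\item[(ii)] Every essential state $i$ satisfies $\bE[\log^+|R_i|]<\infty$.
\item[(iii)] The series \eqref{eq:series} converges almost surely.
\item[(iv)] For some $\nu\in\sP(\bR)^d$, all components of $\cT^{\circ n}(\nu)$ converge weakly as $n\to\infty$.
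\end{itemize}
In this case the series converges absolutely almost surely, the only fixed point of $\cT$ is $\eta=(\cL(G\,|\,I_0=i))_{i\in[d]}$, and $\cT^{\circ n}(\nu)\to\eta$ weakly for every $\nu\in\sP(\bR)^d$.
\end{theorem}

\begin{remark}[Earlier proofs]\label{rem:earlier}
For $d=1$ the theorem is a classical fact about perpetuities, see Vervaat \cite{vervaat} and Goldie and Maller \cite{gm}. For general $d$ we know of three approaches to the necessity of (ii).

The proof in \cite[Proposition~1]{gns} supposes that (ii) fails and has two stages. First, the series is shown to diverge by the second Borel--Cantelli lemma, applied conditionally on the visiting times of a state and combined with a law of large numbers for those times. Second, convergence in law is ruled out by a conditional symmetrization, a theorem on series of independent symmetric variables, a symmetrization inequality and Fatou's lemma.

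Alsmeyer and Buckmann \cite{ab} treat ergodic chains on countable spaces and allow random discount factors. They cut the path at the returns to a state and draw on the theory of \cite{vervaat,gm} for the resulting independent blocks.

Finally, one can embed \eqref{eq:bellman} in an affine equation in $\bR^d$, as in \cite[Section~2.1]{gns}, and use Erhardsson's theorem \cite[Theorem~2.1]{erhardsson}. Its proof passes from weak to almost sure convergence by a maximal inequality, and from there to a summability condition by the Kochen--Stone lemma.

All three rest on the almost sure behavior of a random series. Our proof of (i)$\Rightarrow$(ii) involves neither the series nor a path of the chain. It also lets us prove the theorem in the single cycle (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)$\Rightarrow$(i), so that both stages of the argument in \cite{gns} disappear.
\end{remark}

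\begin{remark}[Sources of the present proof]\label{rem:sources}
The last three implications of the cycle are standard, and we argue essentially as in \cite{gns}; for the convergence of the iterates see also \cite[Proposition~4.34]{bdr}. Averaging a drift inequality over an invariant law is a well-known way to bound stationary expectations, see Meyn and Tweedie \cite[Chapter~14]{mt} and Glynn and Zeevi \cite{gz}. Drift conditions with nearly subadditive test functions appear in sufficient criteria for ergodicity, for instance in \cite{kevei}. Controlling one summand of an independent sum on the event that the other is bounded is also classical; it underlies the maximal inequality in \cite{erhardsson}. The contribution of this note is the inequality \eqref{eq:pointwise}, which combines these ideas so that they yield the necessity of (ii).
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only that $\bR$ is a separable Banach space. It therefore applies unchanged to rewards in any such space, in particular to vector-valued rewards.
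\end{remark}

The second principal result of \cite{gns} concerns tails. It is not needed for Theorems~\ref{thm:mdp} and~\ref{thm:main}, but it too can be read off from one step of \eqref{eq:bellman}. Let $\alpha>0$ and $h(x)=x^{-\alpha}L(x)$ with $L$ slowly varying, so that $h(\lambda x)/h(x)\to\lambda^{-\alpha}$ as $x\to\infty$ for each $\lambda>0$.

\begin{theorem}[{\cite[Theorem~4]{gns}}]\label{thm:tails}
Fix $i\in[d]$ and assume that the limits $b_j^{\pm}=\lim_{x\to\infty}\bP[\pm R_j>x]/h(x)$ exist and are finite whenever $i\to j$. Then \eqref{eq:series} converges almost surely given $I_0=i$, and $G_i\sim\cL(G\,|\,I_0=i)$ satisfies
\[
\lim_{x\to\infty}\frac{\bP[\pm G_i>x]}{h(x)}=\sum_{t=0}^{\infty}\gamma^{\alpha t}\sum_{j:\,i\to j}(P^t)_{ij}\,b_j^{\pm}.
\]
Hence $G_i$ is regularly varying with index $\alpha$ unless all of these $b_j^\pm$ vanish.
\end{theorem}

\begin{remark}
In \cite{gns} this is deduced from a theorem on multivariate regular variation. We use instead the comparison of upper and lower limits from Ghosh et al.\ \cite[Section~3]{ghosh}, which builds on Grey \cite{grey}. In \cite{ghosh} the corresponding formula is obtained for stationary irreducible chains. We claim no new method here.
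\end{remark}

\section{Proofs}\label{sec:proofs}

A probability vector $m$ is \emph{stationary} if $mP=m$. We need two textbook facts that hold for every Markov chain on a finite set, see \cite[Sections~1.5 and~1.7]{norris}.
\begin{itemize}
\item[(M1)] Almost surely, the chain visits only essential states from some time on.
\item[(M2)] A state $i$ is essential if and only if $m_i>0$ for some stationary $m$.
\end{itemize}
Indeed, an inessential state is transient, so it is visited finitely often and has no stationary mass. An essential state lies in a closed irreducible class, and such a class carries a strictly positive stationary distribution.

\subsection{The moment criterion: Proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proposition}\label{prop:bound}
Let $G_1,\dots,G_d$ satisfy \eqref{eq:bellman}. Choose $K\geq0$ with $\bP[|G_j|\leq K]\geq 3/4$ for all $j$, and put $C=\max\{2\log(1+K),\,\log(1/\gamma)\}$. Then every stationary $m$ satisfies
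\[
\sum_{i:\,m_i>0}m_i\,\bE[\log(1+|R_i|)]\leq 2C.
\]
\end{proposition}

\begin{proof}
Fix $M>0$ and let $\ell(x)=\min\{\log(1+|x|),M\}$. This function is even, and it is subadditive because $1+|x+y|\leq(1+|x|)(1+|y|)$. Hence $\ell(x+y)\geq|\ell(x)-\ell(y)|$. Moreover, $1+\gamma|y|\geq\gamma(1+|y|)$ gives $\ell(\gamma y)\geq\ell(y)-\log(1/\gamma)$. For all $r,y\in\bR$ it follows that
\begin{equation}\label{eq:pointwise}
\ell(r+\gamma y)-\ell(y)\;\geq\;|\ell(r)-\ell(\gamma y)|-\ell(y)\;\geq\;
\begin{cases}
\phantom{-}\ell(r)-C,&|y|\leq K,\\
-\ell(r)-C,&|y|>K.
\end{cases}
\end{equation}
Insert $r=R_i$ and $y=G_{J_i}$. Since $(G_1,\dots,G_d)$ is independent of $(R_i,J_i)$, the first case has conditional probability at least $3/4$ given $(R_i,J_i)$. Taking expectations and using \eqref{eq:bellman}, we get
\[
\bE[\ell(G_i)]-\sum_{j=1}^dp_{ij}\,\bE[\ell(G_j)]\;\geq\;\Big(\frac34-\frac14\Big)\bE[\ell(R_i)]-C.
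\]
All terms are finite, as $\ell$ is bounded. Multiply by $m_i$ and sum over $i$. The left side vanishes because $mP=m$, so $\sum_im_i\bE[\ell(R_i)]\leq2C$. Now let $M\to\infty$ and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(ii). Combine Proposition~\ref{prop:bound} with (M2).

\smallskip\noindent
(ii)$\Rightarrow$(iii), with absolute convergence. Let $i$ be essential and $j\in[d]$. The law of $R_{ij0}$ is either $\delta_0$ or that of $R_i$ given an event of positive probability, so $\bE[\log^+|R_{ij0}|]<\infty$. With $c=\frac12\log(1/\gamma)$,
\[
\sum_{t=1}^\infty\bP\big[|R_{ijt}|>\gamma^{-t/2}\big]=\sum_{t=1}^\infty\bP\big[\log^+|R_{ij0}|>ct\big]\leq\frac{\bE[\log^+|R_{ij0}|]}{c}<\infty.
\]
By the first Borel--Cantelli lemma and (M1), almost surely $\gamma^t|R_{I_t,I_{t+1},t}|\leq\gamma^{t/2}$ for all large $t$.

\smallskip\noindent
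(iii)$\Rightarrow$(iv), for every $\nu$. Let $Z_n=\sum_{t<n}\gamma^tR_{I_t,I_{t+1},t}$, and let $W_j\sim\nu_j$ be independent of everything else. Then
\begin{equation}\label{eq:iterates}
\cT_i^{\circ n}(\nu)=\cL\big(Z_n+\gamma^nW_{I_n}\,\big|\,I_0=i\big).
\end{equation}
This is clear for $n=0$. Given $(I_0,I_n,Z_n)$, the variable $R_{I_n,I_{n+1},n}+\gamma W_{I_{n+1}}$ has law $\cT_{I_n}(\nu)$. So \eqref{eq:iterates} for $n$ and $\cT(\nu)$ implies \eqref{eq:iterates} for $n+1$ and $\nu$, which completes the induction. Almost surely $Z_n\to G$ and $|\gamma^nW_{I_n}|\leq\gamma^n\max_j|W_j|\to0$. Since $\bP[I_0=i]>0$, we obtain
\begin{equation}\label{eq:limit}
\cT^{\circ n}_i(\nu)\longrightarrow\cL(G\,|\,I_0=i)\quad\text{weakly, for all $i$ and $\nu$.}
\end{equation}

\smallskip\noindent
(iv)$\Rightarrow$(i). If $f$ is bounded and continuous, then so is $f_{ij}(y)=\bE[f(R_i+\gamma y)\mathbf 1_{\{J_i=j\}}]$, and $\int f\,d\cT_i(\nu)=\sum_j\int f_{ij}\,d\nu_j$. Thus $\cT$ is weakly continuous, and $\eta=\lim_n\cT^{\circ n}(\nu)$ satisfies $\cT(\eta)=\lim_n\cT^{\circ(n+1)}(\nu)=\eta$.

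\smallskip\noindent
Finally, the iterates of a fixed point $\nu$ all equal $\nu$, so \eqref{eq:limit} forces $\nu_i=\cL(G\,|\,I_0=i)$ for every $i$.
\end{proof}

\subsection{Back to decision processes: Proof of Theorem~\ref{thm:mdp}}\label{sec:mdp}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Identify $[d]$ with $\cS$, and let $(R_s,J_s)$ have the law of $(R^{(0)},S^{(1)})$ given $S^{(0)}=s$. Then $\cT=\cT^\pi$, and from each initial state the processes $(I_t,R_{I_t,I_{t+1},t})_t$ and $(S^{(t)},R^{(t)})_t$ have the same law. By Theorem~\ref{thm:main} it only remains to match the two moment conditions.

The chain $(S^{(t)},A^{(t)})_t$ moves from $(s,a)$ to $(s',a')$ with probability $\rho_{(s,a)}(\{s'\}\times\bR)\,\pi_{s'}(a')$. Its stationary distributions are therefore exactly the vectors $(m_s\pi_s(a))_{s,a}$ with $m$ stationary for $P$. By (M2), the pair $(s,a)$ is essential if and only if $s$ is essential and $\pi_s(a)>0$. The conditions now agree, because
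\[
\bE[\log^+|R_s|]=\sum_{a:\,\pi_s(a)>0}\pi_s(a)\int\log^+|r|\,d\rho_{(s,a)}(s',r).\qedhere
\]
\end{proof}

\subsection{Tail asymptotics: Proof of Theorem~\ref{thm:tails}}\label{sec:tails}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
The set $\{j:i\to j\}$ is closed under transitions, so we may assume that it equals $[d]$. It suffices to treat the right tail, since all rewards can be replaced by their negatives.

Let $\theta=\sqrt\gamma$ and $\varphi(x)=\max_j\bP[|R_j|>x]$, so that $\varphi(x)=O(h(x))$. As $h(x/\theta)/h(x)\to\theta^\alpha<1$, there is $\kappa<1$ with $h(\theta^{-t}x)\leq\kappa^th(x)$ for all large $x$ and all $t\in\bN_0$. Hence
\[
\sum_{t=0}^\infty\varphi(\theta^{-t}x)=O(h(x)).
\]
In particular the sum is finite for large $x$, which gives $\bE[\log^+|R_j|]<\infty$ for all $j$. By Theorem~\ref{thm:main}, the series converges and $G_j\sim\cL(G\,|\,I_0=j)$ solve \eqref{eq:bellman}. If $|R_{I_t,I_{t+1},t}|\leq\theta^{-t}x$ for all $t$, then $|G|\leq x/(1-\theta)$. A union bound thus yields $\bP[|G_j|>x]=O(h(x))$, and the numbers
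\[
u_j=\limsup_{x\to\infty}\frac{\bP[G_j>x]}{h(x)},\qquad v_j=\liminf_{x\to\infty}\frac{\bP[G_j>x]}{h(x)}
\]
are finite.

Fix $j$ and $\varepsilon\in(0,1)$. Put $Y=\gamma G_{J_j}$ and $B=\{|R_j|>\varepsilon x,\ |Y|>\varepsilon x\}$. Conditioning on $(R_j,J_j)$ gives $\bP[B]\leq\varphi(\varepsilon x)\max_k\bP[|G_k|>\varepsilon x]=o(h(x))$. Outside $B$, one of $R_j$ and $Y$ has modulus at most $\varepsilon x$. So \eqref{eq:bellman} implies
\begin{align*}
\bP[G_j>x]&\leq\bP[R_j>(1-\varepsilon)x]+\bP[Y>(1-\varepsilon)x]+\bP[B],\\
\bP[G_j>x]&\geq\bP[R_j>(1+\varepsilon)x]+\bP[Y>(1+\varepsilon)x]-2\,\bP[B].
\end{align*}
Here $\bP[Y>z]=\sum_kp_{jk}\bP[G_k>z/\gamma]$. Divide by $h(x)$, let $x\to\infty$, and then let $\varepsilon\to0$. This gives $u\leq b^++\gamma^\alpha Pu$ and $v\geq b^++\gamma^\alpha Pv$ componentwise. Iterating both inequalities and using $\gamma^\alpha<1$, we find
\[
u\leq\sum_{t=0}^\infty\gamma^{\alpha t}P^tb^+\leq v.
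\]
Since $v\leq u$, all three vectors coincide.
\end{proof}

\end{document}
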